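\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\ft}{\widehat}

\begin{document}

\begin{center}
  \rule{\linewidth}{1pt}\\[0.4cm]
  {\sffamily\bfseries\large A short proof of uniqueness in one-dimensional\\
    phase retrieval with interference measurements}\\[4pt]
  \rule{\linewidth}{1pt}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\sffamily\bfseries Abstract\end{center}

{\small\noindent
A theorem of Beinert states that a finitely supported signal is determined by its Fourier
intensity and by two interferences with a modulated copy of itself. We give a short proof
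that needs neither phase propagation nor Prony's method nor any factorization. The
modulation frequency is a period of the quotient of two solutions in the frequency domain.
Hence one solution consists of non-overlapping copies of the other, and its support has
room for only one copy. The proof yields the exact solution set, including a time shift
that has to be added to the original statement when the modulation frequency is a rational
multiple of $2\pi$. The same argument shows that one suitably rotated interference is
enough. The quotient also leads to short proofs of the corresponding continuous-time
theorems under weaker assumptions.

\medskip\noindent
{\sffamily\bfseries Key words:} phase retrieval, interference measurements, finite
support, periodic quotient

\smallskip\noindent
{\sffamily\bfseries AMS Subject classifications:} 42A05, 42A16, 94A12
\par}

\section{Introduction}

In crystallography, astronomy, and optics, detectors record the modulus of a Fourier
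transform and lose its phase. In one dimension, a finite or compact support does not make
up for this loss, since zeros of the transform can be reflected without changing the
modulus, see \cite{BP15} for discrete-time and \cite{Hof64} for continuous-time signals.
The survey \cite{BBE17} describes many kinds of additional data that restore uniqueness.

Here we are concerned with the interference of the unknown signal with one of its own
modulations, known in laser optics as spectral shearing, \cite{IW98}. Cand\`es et al.\ show
that the Fourier intensity and two such interferences determine every vector whose
discrete Fourier transform has no zero entry, \cite{CESV13}; a related method for frames
is developed in \cite{ABFM14}. Bodmann and Hammen recover every vector in $\C^M$ by
oversampling, with the modulation frequency $2\pi/M$, \cite{BH14}. The main theorem of
Beinert \cite[Theorem~2.9]{Bei16} covers all finitely supported signals, an unknown
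position of the support, and almost arbitrary modulations and rotations.

The proofs in \cite{BH14,Bei16} have a common plan. One computes relative phases, selects
an arithmetic progression of frequencies that avoids the zeros of the Fourier transform,
propagates the phase along this progression, and finally recovers the signal from the
resulting samples. In the general setting of \cite{Bei16}, the last step is carried out by
Prony's method.

We keep only the first of these four steps, in a geometric form. It says that the quotient
of the Fourier transforms of two solutions is periodic. Such periodic factors go back to
McDonald \cite{McD04}, who obtains them from a factorization of entire functions, see also
\cite{JKP19}. Jaming and Rathmair force them to be constant by using two incommensurable
periods, \cite[Proposition~2.10]{JR22}. Our contribution is the observation that the
Fourier coefficients of the quotient, together with the support length, replace the other
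three steps for all admissible modulations at once. The computation of these coefficients
is the one from the textbook proof that irrational rotations are ergodic.

Section~\ref{sec:discrete} contains the proof of the main theorem, which relies on no
cited result. It is followed by a reconstruction formula and by a version with a single
interference. In section~\ref{sec:continuous}, we use the same quotient to derive the
continuous-time uniqueness results of \cite{Bei16}.

\section{Discrete-time phase retrieval}
\label{sec:discrete}

\subsection{Measurements and trivial ambiguities}
\label{sec:trivial}

Let $x=(x[n])_{n\in\Z}$ be a complex-valued signal with finite support and Fourier
transform
\[
  \ft x(\omega):=\mathcal F[x](\omega):=\sum_{n\in\Z}x[n]\,\e^{-\I\omega n}.
\]
The zero signal is determined by its \emph{Fourier intensity} $|\ft x|$, so we assume
$x\neq0$. If the first and last non-zero entries have the indices $n_0$ and $n_0+N-1$, we
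call $N$ the \emph{support length}. The trigonometric polynomial $|\ft x|^2$ has the exact
degree $N-1$, with leading coefficient $x[n_0]\,\overline{x[n_0+N-1]}$. Signals with the
same Fourier intensity therefore have the same support length.

For $\alpha,\mu\in\R$, we consider the \emph{interference measurement}
\begin{equation}\label{eq:meas}
  I_{\alpha,\mu}[x](\omega)
  :=\bigl|\mathcal F[x+\e^{\I\alpha}\e^{\I\mu\cdot}x](\omega)\bigr|
  =\bigl|\ft x(\omega)+\e^{\I\alpha}\,\ft x(\omega-\mu)\bigr|
\end{equation}
and the group
\[
  \Lambda_\mu:=\{m\in\Z:\e^{\I\mu m}=1\}.
\]
If $|c|=1$ and $m\in\Lambda_\mu$, then replacing $x$ by $c\,x[\cdot-m]$ multiplies both
$\ft x(\omega)$ and $\ft x(\omega-\mu)$ by $c\,\e^{-\I\omega m}$. These rotations and time
shifts thus change neither $|\ft x|$ nor $I_{\alpha,\mu}[x]$.

\subsection{Uniqueness from two interference measurements}

The main theorem says that there are no other ambiguities.

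\begin{Theorem}\label{thm:main}
  Let $x$ have the support length $N$, let $\alpha_1-\alpha_2\notin\pi\Z$, and assume
  \begin{equation}\label{eq:mu}
    \mu\neq 2\pi p/q\qquad(p\in\Z,\ q=1,\dots,N-1).
  \end{equation}
  A signal $y$ with finite support satisfies
  \[
    |\ft y|=|\ft x|\quad\text{and}\quad
    I_{\alpha_j,\mu}[y]=I_{\alpha_j,\mu}[x]\qquad(j=1,2)
  \]
  if and only if $y=c\,x[\cdot-m]$ with $|c|=1$ and $m\in\Lambda_\mu$.
\end{Theorem}

\begin{proof}
  Sufficiency was shown above. Let $y$ have the same measurements as $x$. We disregard
  the finitely many $\omega$ per period with $\ft x(\omega)\,\ft x(\omega-\mu)=0$.

  After division by $|\ft x(\omega)|$, the measurements give the distances from
  $\ft x(\omega-\mu)/\ft x(\omega)$ to the three points $0$, $-\e^{-\I\alpha_1}$,
  $-\e^{-\I\alpha_2}$. These are not collinear, whereas the points equidistant from two
  different complex numbers form a line. Hence
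  $\ft y(\omega-\mu)/\ft y(\omega)=\ft x(\omega-\mu)/\ft x(\omega)$. In other words, the
  unimodular function $U:=\ft y/\ft x$ satisfies
  \begin{equation}\label{eq:periodic}
    U(\omega-\mu)=U(\omega).
  \end{equation}

  By \eqref{eq:periodic}, the Fourier coefficients
  $u[m]:=\frac1{2\pi}\int_{-\pi}^{\pi}U(\omega)\,\e^{\I\omega m}\,\mathrm d\omega$ obey
  $\e^{\I\mu m}u[m]=u[m]$, so they vanish outside $\Lambda_\mu$. Comparing Fourier
  coefficients in $\ft y=U\,\ft x$, where $\ft x$ is a finite sum, we get
  \[
    y[n]=\sum_{m\in\Lambda_\mu}u[m]\,x[n-m]\qquad(n\in\Z).
  \]
  By \eqref{eq:mu}, different elements of $\Lambda_\mu$ are at least $N$ apart, so these
  copies of $x$ occupy disjoint intervals. Since $y$ has the same support length as $x$,
  exactly one copy occurs. Its coefficient is unimodular because $|\ft y|=|\ft x|$.
\end{proof}

\begin{Remark}\label{rem:shift}
  If $\mu/2\pi$ is irrational, then $\Lambda_\mu=\{0\}$, and $x$ is unique up to rotation,
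  as stated in \cite[Theorem~2.9]{Bei16}. If $\mu=2\pi p/q$ in lowest terms with $q\ge N$,
  then $\Lambda_\mu=q\Z$. In this case, the statement in \cite{Bei16} has to be amended,
  since $x$ and $x[\cdot-q]$ have the same measurements. The reason is that Prony's method
  returns the numbers $\e^{-\I\mu n}$, which fix the indices $n$ only modulo $q$.
  Uniqueness up to rotation holds again if the support is known to lie in a given set of
  $q$ consecutive integers, as in \cite{CESV13,BH14}.

  The variant \cite[Theorem~2.5]{Bei16} with the $K$th roots of unity, $K\ge3$, follows
  with the same amendment by choosing $\alpha_1=0$ and $\alpha_2=-2\pi/K$.
\end{Remark}

\begin{Remark}
  Condition \eqref{eq:mu} is sharp. Suppose that $q\in\Lambda_\mu$ with $1\le q\le N-1$.
  Write $z:=\e^{-\I\omega}$, and take a polynomial $P$ of degree $N-1-q$ with $P(0)\ne0$.
  The quotient of $\ft y=(2+z^q)P(z)$ and $\ft x=(1+2z^q)P(z)$ is unimodular and satisfies
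  \eqref{eq:periodic}. So $x$ and $y$ have the same measurements, although their first
  non-zero entries differ in modulus.
\end{Remark}

\begin{Remark}
  Prony's method is not needed to compute $x$ either. Let $A:=|\ft x|^2$ and
  $B:=\overline{\ft x}\;\ft x(\cdot-\mu)$. The measurements provide
  \[
    D_j:=I_{\alpha_j,\mu}[x]^2-A-A(\cdot-\mu)
    =\e^{\I\alpha_j}B+\e^{-\I\alpha_j}\overline B
  \]
  and thus $B=(\e^{-\I\alpha_2}D_1-\e^{-\I\alpha_1}D_2)/(2\I\sin(\alpha_1-\alpha_2))$.
  With $z:=\e^{-\I\omega}$ and $\lambda:=\e^{\I\mu}$, write $A=z^{1-N}\sum_{k\ge0}a_kz^k$
  and $B=z^{1-N}\sum_{k\ge0}b_kz^k$. Then $a_0\neq0$ and $b_0=\lambda^{n_0}a_0$, which
  gives $n_0$ modulo $\Lambda_\mu$. Comparing coefficients in
  $A\,\ft x(\cdot-\mu)=B\,\ft x$, we find
  \[
    a_0\,(\lambda^n-\lambda^{n_0})\,x[n]
    =\sum_{k=n_0}^{n-1}\bigl(b_{n-k}-\lambda^k a_{n-k}\bigr)\,x[k]
    \qquad(n_0<n<n_0+N).
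  \]
  The factor on the left is non-zero by \eqref{eq:mu}. Starting with the value $1$ at
  $n_0$, this recursion produces a multiple of $x$, which is then normalized by
  $\sum_n|x[n]|^2=a_{N-1}$. A sampled form of the same linear equation underlies the
  kernel method in \cite{BH14}.
\end{Remark}

\subsection{Reduction to one interference measurement}

With a single interference, we know two distances instead of three, which leaves a
reflection. By analyticity, the choice between the two candidates is the same for all
frequencies. This argument is well known, see for instance \cite[Theorem~4.1]{JKP19}. For
a meromorphic function $r$, we write $r^*(\zeta):=\overline{r(\overline\zeta)}$.

\begin{Lemma}\label{lem:two}
  Let $r$ and $s$ be meromorphic on $\C$, and let $\alpha\in\R$. If $|r|=|s|$ and
  $|1+\e^{\I\alpha}r|=|1+\e^{\I\alpha}s|$ on $\R$ away from a discrete set, then $s=r$ or
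  $s=\e^{-2\I\alpha}r^*$.
\end{Lemma}

\begin{proof}
  At the points in question, $\e^{\I\alpha}r$ and $\e^{\I\alpha}s$ have the same modulus
  and the same real part, so they are equal or conjugate. Thus
  $(s-r)(s-\e^{-2\I\alpha}r^*)$ vanishes there. By the identity theorem, one of the two
  factors vanishes identically.
\end{proof}

\begin{Theorem}\label{thm:one}
  Let $x$ have the support length $N$, let $\mu$ satisfy \eqref{eq:mu}, and let
  $2\alpha\notin\mu\Z+2\pi\Z$. If a signal $y$ with finite support satisfies
  $|\ft y|=|\ft x|$ and $I_{\alpha,\mu}[y]=I_{\alpha,\mu}[x]$, then $y=c\,x[\cdot-m]$ with
  $|c|=1$ and $m\in\Lambda_\mu$.
\end{Theorem}

\begin{proof}
  We apply Lemma~\ref{lem:two} to $r:=\ft x(\cdot-\mu)/\ft x$ and
  $s:=\ft y(\cdot-\mu)/\ft y$. Suppose that $s=\e^{-2\I\alpha}r^*$. Then the unimodular
  function $V:=\ft y/\overline{\ft x}$ on $\R$ satisfies
  $V(\cdot-\mu)=\e^{-2\I\alpha}V$, and its Fourier coefficients obey
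  $\e^{\I\mu m}v[m]=\e^{-2\I\alpha}v[m]$. By the choice of $\alpha$, they all vanish,
  which is impossible. Hence $s=r$. This is \eqref{eq:periodic}, and the last paragraph of
  the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\begin{Remark}
  For $\mu=2\pi/M$ and $\alpha=\pi/(2M)$, every vector in $\C^M$ is thus determined up to
  rotation by two trigonometric polynomials of degree at most $M-1$, and hence by $4M-2$
  samples. The scheme in \cite{BH14} uses $6M-3$ samples, but comes with error bounds,
  which we do not provide. With measurements of a different kind, $4M-4$ values suffice,
  \cite{BH15}.
\end{Remark}

\section{Continuous-time phase retrieval}
\label{sec:continuous}

In this section, all signals belong to $L^2(\R)$ and have compact support. The Fourier
transform $\ft f(\zeta):=\int_\R f(t)\,\e^{-\I\zeta t}\,\mathrm dt$ is then an entire
function of exponential type. All measurements are taken on $\R$, and $I_{\alpha,\mu}[f]$
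is defined as in \eqref{eq:meas}. If $f\ne0$ and $|\ft g|=|\ft f|$, then the meromorphic
quotient $U:=\ft g/\ft f$ has modulus one on $\R$. In particular, it has no real poles and
is smooth on $\R$.

\subsection{Interference with modulations of the signal}

\begin{Theorem}\label{thm:cont}
  Let $f\neq0$, $\alpha_1-\alpha_2\notin\pi\Z$, and $\mathcal M\subset\R$. Assume that
  \[
    |\ft g|=|\ft f|\quad\text{and}\quad
    I_{\alpha_j,\mu}[g]=I_{\alpha_j,\mu}[f]\qquad(j=1,2;\ \mu\in\mathcal M).
  \]
  \begin{enumerate}
  \item[\upshape(i)] If $\mathcal M$ generates a dense subgroup of $\R$, then $g=cf$ with
    $|c|=1$.
  \item[\upshape(ii)] If $f$ is supported in an interval of length $L$, and if
    $\mu\in\mathcal M$ satisfies $0<|\mu|\le2\pi/L$, then $g=c\,f(\cdot-2\pi m/\mu)$ with
    $|c|=1$ and $m\in\Z$.
  \end{enumerate}
\end{Theorem}

\begin{proof}
  The pointwise argument leading to \eqref{eq:periodic} shows that $U(\cdot-\mu)=U$ for
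  every $\mu\in\mathcal M$. A continuous function with a dense group of periods is
  constant, which proves (i).

  For (ii), let $T:=2\pi/\mu$. Since $U$ is smooth, its Fourier series
  $U(\omega)=\sum_m u_m\e^{-\I\omega mT}$ converges uniformly, and Plancherel's theorem
  gives $g=\sum_m u_m f(\cdot-mT)$ in $L^2$. Because $|T|\ge L$, these copies overlap only
  in null sets. As $g$ has compact support, only finitely many $u_m$ are non-zero. Let $m$
  and $m'$ be the smallest and the largest of their indices. Then $|U|^2=1$ has the
  non-zero coefficient $\overline{u_m}\,u_{m'}$ at $\e^{-\I\omega(m'-m)T}$, so $m=m'$ and
  $|u_m|=1$.
\end{proof}

\begin{Remark}
  Part (i) applies to every set with an accumulation point, in particular to the
  neighbourhoods of zero used in \cite[Section~3.2]{Bei16}. It also applies to two
  frequencies with irrational ratio, and its density argument is that of
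  \cite[Proposition~2.10]{JR22}. The bound in (ii) is the sampling condition familiar from
  spectral shearing interferometry.
\end{Remark}

\subsection{Interference with an unrelated reference}

For an unknown reference $h$, uniqueness is proved in \cite[Section~3.2]{Bei16} under the
assumption that $\ft f$ and $\ft h$ have no common zero other than the origin. The proof
there splits both transforms into infinite products and compares the factors. We need only
the following standard case of Hadamard's theorem \cite{Boa54}: if two non-zero entire
functions of exponential type have the same zeros with the same multiplicities, then their
quotient is $\e^{a+b\zeta}$ with $a,b\in\C$. The absence of common zeros enters in the
same way as in vectorial phase retrieval, \cite{RDN13}.

\begin{Theorem}\label{thm:ref}
  Assume that $\ft f$ and $\ft h$ have no common zero in $\C\setminus\R$. If
  \[
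    |\ft g|=|\ft f|,\qquad|\ft k|=|\ft h|,\qquad|\ft g+\ft k|=|\ft f+\ft h|,
  \]
  then there are $c\in\C$ with $|c|=1$ and $\tau\in\R$ such that
  \[
    (g,k)=c\,\bigl(f(\cdot-\tau),\,h(\cdot-\tau)\bigr)
    \quad\text{or}\quad
    (g,k)=c\,\bigl(\overline{f(\tau-\cdot)},\,\overline{h(\tau-\cdot)}\bigr).
  \]
\end{Theorem}

\begin{proof}
  The signals $f$ and $h$ are not both zero, so we may assume $f\ne0$.
  Lemma~\ref{lem:two} with $\alpha=0$ shows that $\ft k/\ft g$ equals $\ft h/\ft f$ or
  $(\ft h/\ft f)^*$. Conjugating and reflecting $g$ and $k$ turns the second case into the
  first. In the first case,
  \[
    \ft g=U\ft f\quad\text{and}\quad\ft k=U\,\ft h.
  \]
  A pole of $U$ would be a non-real common zero of $\ft f$ and $\ft h$, so $U$ is entire.
  The identity $UU^*=1$ extends from $\R$ to $\C$, so $U$ has no zeros. Hadamard's theorem
  gives $U(\zeta)=\e^{a+b\zeta}$. Since $|U|=1$ on $\R$, this means
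  $U(\zeta)=c\,\e^{-\I\tau\zeta}$ with $|c|=1$ and $\tau\in\R$.
\end{proof}

\begin{Remark}
  If the reference $h\neq0$ is known, no assumption on the zeros is required to bound the
  number of solutions. Let $|\ft g|=|\ft f|$ and $|\ft g+\ft h|=|\ft f+\ft h|$. By
  Lemma~\ref{lem:two}, the quotient $\ft g/\ft h$ equals $\ft f/\ft h$ or
  $(\ft f/\ft h)^*$. Hence there is at most one solution besides $f$, as shown in
  \cite{KST95}, see also \cite{Bei16,JKP19}.
\end{Remark}

\end{document}
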